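# What Performers Compute with Too Few Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the attention that a Performer computes when it has far too few random features to estimate the softmax kernel. Let a query and $L$ keys have a common norm, with prescribed logits and otherwise random key directions. We prove that normalized FAVOR+ attention, averaged over redraws of its $m$ features, is asymptotically *softmax attention again*, with the query norm clipped at $\sqrt{2\ln m}$ and the key norm clipped at $\sqrt{2\ln L}$. Up to an explicit ceiling, the bias is therefore a change of temperature, which one scalar undoes. For isotropic tokens in dimension $d$ with the usual $1/\sqrt d$ scaling, $\exp(d/(4\ln L))$ features then suffice, whereas variance bounds ask for $\exp(2\sqrt d)$. Longer contexts need fewer features. The constant $1/4$ is optimal for nearly orthogonal ridge features with any positive nonlinearity, and for independent isotropic positive features of any form.

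## 1 Introduction and related work

Performers (Choromanski et al., 2021) replace each entry $\exp(\mathbf x^\top\mathbf y)$ of the attention matrix by an unbiased estimate built from $m$ positive random features, and then normalize the rows. The theory of this mechanism, FAVOR+, concerns the entries before normalization. In the standard scaling, one feature estimates a typical entry with relative variance about $\exp(2\sqrt d)$, which is nearly $10^7$ for $d=64$. Yet the authors report that $m=256$ features match a Transformer on PG-19, provided that the features are periodically *redrawn*. This raises a question: when the kernel estimates are wrong, which attention does the redrawn mechanism compute?

Later work has mostly tried to make the estimates right. Likhosherstov et al. (2022) optimize the feature map, although in this scaling their relative variance is still $\exp(\Theta(\sqrt d))$. Reid et al. (2023) improve the coupling of the features, and Farzam et al. (2026) adapt them to the data. In the other direction, the worst-case error of every unbiased construction is exponential in the input norm (arXiv:2612.18631), and some tasks need exponentially many nonnegative features (Opazo, 2026). Random features are known to blur sharp attention (Serret et al., 2026), and Nahshan et al. (2024) tune the scale of exponential features to match the concentration of softmax.

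The closest work is by Zheng et al. (2022), who observed that normalized FAVOR+ is self-normalized importance sampling and is therefore biased. General theory controls such a sampler once $\ln m$ exceeds a Kullback–Leibler divergence (Chatterjee & Diaconis, 2018), which here is at least about $\sqrt d/2$. It does not identify the attention obtained below that threshold. Undersampled sums of exponentials are the subject of random energy models (Derrida, 1985; Capocaccia et al., 1987), which Giorlandino & Goldt (2025) apply to exact softmax attention.

We show that below the threshold the mean attention **remains a softmax of the same logits**, at an explicit temperature. This holds for independent and orthogonal features, of Gaussian or fixed length. Correcting the temperature lowers the required $\ln m$ from order $\sqrt d$ to $d/(4\ln L)$, and we prove a **matching lower bound**. We also separate fresh features from reused ones. Below the ceiling, one draw gives the right output for values fixed in advance, even when its attention row is almost disjoint from the softmax row.

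The results are asymptotic. They concern one attention layer and keys without cluster structure. We do not analyze training.

## 2 Redrawn FAVOR+ & Clipped Norms

We first define the mean attention and the input model, and then explain where the clipping comes from.

### 2.1 Preliminaries - normalized attention with random features

Let the query be $\mathbf x=r\xi$ and the keys be $\mathbf y_j=r\eta_j$, $j\le L$, where $\xi,\eta_j\in\mathbb R^d$ are unit vectors. As usual, the factor $1/\sqrt d$ is absorbed into the inputs. With $\rho_j=\xi^\top\eta_j$, exact attention is $\mathrm{softmax}(r^2\rho)$.

FAVOR+ uses the features $\exp(\omega_i^\top\mathbf x-\|\mathbf x\|^2/2)$. We allow the following ensembles $\Omega=(\omega_1,\dots,\omega_m)$. Each $\omega_i$ is either standard Gaussian or uniform on the sphere of radius $\sqrt d$ (the regularized variant, SMREG). The vectors are either independent or come in independent orthogonal blocks, with Haar-distributed directions and independent lengths.

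Write $g_i=\omega_i^\top\xi$ and $z_{ij}=\omega_i^\top\eta_j$. The attention row of one draw, and the **mean attention**, are

$$
\widehat P_j=\frac{\sum_i w_{ij}}{\sum_{i,k}w_{ik}},\qquad \overline P=\mathbb E_\Omega\widehat P,\qquad\text{where } w_{ij}=e^{r(g_i+z_{ij})}. \tag{1}
$$

Only the features are averaged in $\overline P$. The tokens stay fixed.

### 2.2 Prescribed logits with generic keys

Fix $\xi$ and the cosines $\rho_j$, and let

$$
\eta_j=\rho_j\xi+\sigma_j\zeta_j,\qquad \sigma_j=\sqrt{1-\rho_j^2}, \tag{2}
$$

where the $\zeta_j$ are independent uniform unit vectors in $\xi^\perp$. Exact attention does not depend on the $\zeta_j$. Define

$$
A=\sqrt{2\ln m},\quad B=\sqrt{2\ln L},\quad a=\min(r,A),\quad b=\min(r,B),\quad \theta_j=ab\,\rho_j. \tag{3}
$$

All limits are taken as $d\to\infty$, with the other parameters depending on $d$. For a constant $c\in(0,1)$ we assume

$$
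m\to\infty,\qquad m\le L^{1-c},\qquad \ln L=o(d). \tag{4}
$$

The middle condition says that FAVOR+ is polynomially cheaper than exact attention. In Lemma 1 and Theorems 1 and 2 we also assume

$$
r\to\infty,\qquad \bar\rho:=\max_j|\rho_j|\to0,\qquad |\rho_j|\le 1/b\ \text{ for at least half of the keys}. \tag{5}
$$

There is no upper bound on $r$.

### 2.3 Which features and which keys carry the attention

Sample a feature–key pair $(I,J)$ with probability proportional to $w_{IJ}$, so that $J$ has law $\widehat P$.

**Lemma 1 (clipping).** *In probability, $g_I/a\to1$ and $z_{IJ}/b\to1$.*

With unlimited features, the sums in (1) are carried by projections near $(r,r)$. But the largest of $m$ query projections is about $A$, and the largest of $L$ key projections onto a given feature is about $B$. This is the freezing of a two-level random energy model (Derrida, 1985). We give a proof because our energies are dependent and the two levels may have very different sizes.

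The lemma suggests the answer to our question. At the point $(a,b)$, two Gaussians with small correlation $\rho$ have about $e^{ab\rho}$ times the density of two independent ones. Key $j$ should therefore be selected with probability proportional to $e^{\theta_j}$. The next section makes this precise.

## 3 Theoretical results

All proofs are in the Appendix. Our first result identifies the mean attention for a typical fixed set of keys.

**Theorem 1 (mean attention is softmax with clipped norms).** *There are deterministic numbers $\tilde\theta_j$ such that*

$$
\mathbb E_\zeta\big\|\overline P-\mathrm{softmax}(\tilde\theta)\big\|_1\to0,\qquad |\tilde\theta_j-\theta_j|\le o(1)(1+|\theta_j|)+C\theta_j^2/a^2,
$$

*uniformly in $j$, where $C$ is an absolute constant. One can take $\tilde\theta=\theta$ if, for some constant $K$,*

$$
\frac1L\sum_j\exp(\theta_j^2/K)\le K. \tag{6}
$$

Thus FAVOR+ multiplies the logits by

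$$
\min\Big(1,\frac{\sqrt{2\ln m}}{r}\Big)\cdot\min\Big(1,\frac{\sqrt{2\ln L}}{r}\Big).
$$

Condition (6) covers bounded and Gaussian logits. The first statement also covers sharp attention, since it determines to leading order every logit with $1\ll|\theta_j|\ll a^2$.

The next result describes individual draws.

**Theorem 2 (fresh versus reused features).**

*(a) Assume (6) and $r\le(1-c)B$. Let $v_1,\dots,v_L$ be measurable functions into a Euclidean unit ball of any dimension, fixed before $\Omega$ and the $\zeta_j$ are drawn. Then*

$$
\mathbb E\Big\|\sum_j\big(\widehat P_j-\mathrm{softmax}(\theta)_j\big)\,v_j(\zeta_j)\Big\|\to0 .
$$

*(b) If $\ln m\le(1-c)r^2$, then $\mathbb E\|\widehat P-p\|_1\to2$ for every deterministic probability vector $p$. This includes the softmax of $\rho$ at every temperature.*

The values in (a) may depend on the query and on the logits. Both parts can hold at once. In that case a draw is accurate for values that do not depend on it, while values adapted to it can make its error maximal.

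We now take $\xi,\eta_1,\dots,\eta_L$ independent and uniform on the unit sphere. For a constant $\tau>0$, the target is

$$
p^\tau=\mathrm{softmax}(\beta\rho),\qquad\beta=\tau\sqrt d .
$$

Its logits have variance $\tau^2$. Standard attention with queries and keys of norm $\sqrt d$ is the case $\tau=1$.

**Theorem 3 (one scalar removes the bias).** *Assume (4) and*

$$
4\ln m\,\ln L\ \ge\ \tau^2 d .
$$

*Run FAVOR+ with the inputs rescaled to norm $r=\max(\sqrt\beta,\beta/A)$. Then $\mathbb E\|\overline P-p^\tau\|_1\to0$. If $4\ln m\ln L\ge(1+c)\tau^2d$, then one draw also reproduces the output of $p^\tau$, in the sense of Theorem 2(a).*

For the converse, replace $w_{ij}$ in (1) by $\phi_i(\xi)\psi_i(\eta_j)$, where the $\phi_i$ and $\psi_i$ are strictly positive measurable random functions, independent of the tokens.

**Theorem 4 (optimality).** *Assume (4) and one of the following conditions on the key features.*

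1. *They are ridge functions $\psi_i(\eta)=f_i(u_i^\top\eta)$, with unit vectors satisfying $\max_{i\ne i'}|u_i^\top u_{i'}|\to0$ in probability.*
2. *They are independent, and each has a rotation-invariant law.*

*The query features are arbitrary and may depend on the key features. If $\mathbb E\|\overline P-p^\tau\|_1\to0$, then $4\ln m\ln L\ge(1-o(1))\tau^2d$.*

The features in Theorem 4 need not estimate the softmax kernel or have any finite moments. Within these classes, the exponential features of FAVOR+ attain the best constant.

We do not know whether the bound holds for arbitrarily dependent key features. Its product form resembles the trade-off in Merlin–Arthur communication (Klauck, 2003). The unrestricted question resembles an Arthur–Merlin lower bound, which is a much harder kind of problem.

## 4 Feature budgets in the standard scaling

The table compares four requirements for isotropic tokens with $\tau=1$. The last column only evaluates the leading-order formulas. It is not a measurement, and lower-order terms may be large at this size.

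| Requirement | $\ln m$ | $m$ at $d=64$, $L=4096$ |
|---|---|---|
| Bounded relative variance of a typical entry (Choromanski et al., 2021, Lemma 2) | $2\sqrt d$ | $8.9\cdot10^6$ |
| One draw's row is close to softmax (necessary, Theorem 2(b)) | $\sqrt d$ | $3.0\cdot10^3$ |
| Mean attention is close to softmax (Theorem 1) | $\sqrt d/2$ | $55$ |
| The same, after rescaling (Theorems 3 and 4) | $d/(4\ln L)$ | $7$ |

The last row applies once $\ln L$ exceeds $\sqrt d/2$ by a constant factor, so that (4) can hold. For $\sqrt d\ll\ln L\ll d$ it gives $m=\exp(o(\sqrt d))$.

## 5 Conclusion

On generic keys, a Performer with too few features still computes softmax attention on average. Its inverse temperature cannot exceed $2\sqrt{\ln m\ln L}$, and rescaling reaches the temperatures below this ceiling. Clustered keys, unequal norms and the interaction with training remain open.

## 6 Broader impact

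**Converting pretrained models:** Theorem 3 suggests fitting one scale per head before fine-tuning a Transformer into a Performer. We have not tested this.

**Evaluating feature maps:** Kernel variance can greatly overstate the number of features that normalized attention needs, so the two should be assessed separately.

# APPENDIX: What Performers Compute with Too Few Features

## A Theoretical results

### A.1 Notation & near-Gaussian variables

We write $\langle\cdot\rangle$ for the average over a uniform unit vector, and "w.h.p." for "with probability tending to one".

Let $h^{(k)}$ be $\sqrt k$ times a coordinate of a uniform unit vector in $\mathbb R^k$, for $k\in\{d-2,d-1,d\}$. Its even moments are at most the Gaussian ones. Hence, for $y\ge0$ and $0\le\lambda<1$,

$$
\mathbb Ee^{th^{(k)}}\le e^{t^2/2},\qquad \mathbb P[h^{(k)}>y]\le e^{-y^2/2},\qquad \mathbb Ee^{\lambda (h^{(k)})^2/2}\le(1-\lambda)^{-1/2}.
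$$

Its density is $((2\pi)^{-1/2}+o(1))e^{-V(y)}$, where $V(y)=-\frac{k-3}2\ln(1-y^2/k)$ is convex. Since $B=o(\sqrt d)$, we have $V'(y)=(1+o(1))y$ uniformly for $|y|\le6B$. In particular, $\ln\mathbb P[h^{(k)}>y]=-(1+o(1))y^2/2$ when $y\to\infty$ and $y\le5B$.

Call a variable *near-Gaussian* if it has the law of $\mu+\lambda h^{(k)}$ with $\mu=o(B)$ and $\lambda=1+o(1)$. These bounds will be uniform in every application.

**Lemma 2.** *If $Y,Y'$ are near-Gaussian and $\alpha:\mathbb R\to[0,1]$, then $\mathbb E\alpha(Y)\le L^{o(1)}\mathbb E\alpha(Y')+2L^{-16}$.*

*Proof.* On $[-5B,5B]$ both densities equal $\exp(-y^2/2+o(B^2))$. Moreover, $|Y|>5B$ forces $|h^{(k)}|>4B$, which has probability at most $2L^{-16}$. ∎

Let $\zeta$ be a uniform unit vector in $\mathbb R^k$, $k\in\{d-1,d\}$, and let $e,u$ be unit vectors. Given $\sqrt k\,e^\top\zeta=y$,

$$
\sqrt k\,u^\top\zeta\ \sim\ (e^\top u)\,y+\sqrt{\tfrac{(1-(e^\top u)^2)(k-y^2)}{k-1}}\ h^{(k-1)}. \tag{7}
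$$

This is near-Gaussian when $e^\top u=o(1)$ and $|y|\le4B$.

In Sections A.2–A.4, put $n=d-1$ and $h=h^{(n)}$. Write $\omega_i=g_i\xi+\sqrt nR_iu_i$, with $u_i$ a unit vector in $\xi^\perp$ and $R_i\ge0$. Then

$$
z_{ij}=g_i\rho_j+\sigma_jR_ih_{ij},\qquad h_{ij}=\sqrt n\,u_i^\top\zeta_j .
$$

Given $\Omega$ and $i$, the variables $h_{i1},\dots,h_{iL}$ are independent copies of $h$. Let $\mathcal O$ be the event that

$$
|g_i|\le2A,\qquad |R_i-1|\le4A/\sqrt d,\qquad |u_i^\top u_{i'}|\le4A/\sqrt d\qquad\text{for all } i\neq i'.
$$

It holds w.h.p., by the tail bound above, concentration of the Gaussian norm and a union bound. For two features in one orthogonal block, the last inequality follows from $nR_iR_{i'}u_i^\top u_{i'}=-g_ig_{i'}$. Given $\Omega\in\mathcal O$, every $z_{ij}$ is near-Gaussian.

### A.2 Proof of Lemma 1

Let $H_A(s)=\max_{y\le A}(sy-y^2/2)$, so that $H_A'(s)=\min(s,A)$. Define $H_B$ in the same way.

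Define $\tilde B$ by $\mathbb P[h>\tilde B]=1/L$. Then $\tilde B=(1+o(1))B$. By convexity of $V$, the hazard rate of $h$ at $y>0$ is at least $V'(y)$. This has two consequences:

- $L\,\mathbb P[h>\tilde B-1]\to\infty$.
- Given $h>\tilde B$, the excess $h-\tilde B$ is dominated by an exponential variable of rate $(1+o(1))B$.

Put $\bar h=\min(h^+,\tilde B)$ and $\Gamma(s)=\ln\mathbb Ee^{s\bar h}$. We claim that

$$
\Gamma(s)=H_B(s)+o(rb)\qquad\text{for } r/2\le s\le4r. \tag{8}
$$

For the upper bound, use $s\bar h\le b_sh^++(s-b_s)\tilde B$ with $b_s=\min(s,B)$. For the lower bound, use $\Gamma(s)\ge sy+\ln\mathbb P[h>y]$ with $y=\min(s,\tilde B)$.

The function $\Gamma$ is convex, increasing and nonnegative, so (8) gives $\Gamma'=O(b)$ on $[0,2r]$. Since $bA\le aB$, we get

$$
\Gamma(s')=\Gamma(s)+o(ra)\qquad\text{if } s,s'\le2r \text{ and } s'/s=1+O(A/\sqrt d+b^{-2}). \tag{9}
$$

Fix $\epsilon_1\in(0,1/4)$ with $\sqrt{1-c}\,(1+\epsilon_1)/(1-\epsilon_1)<1$. Let $Z(r_1,r_2)=\sum_{i,j}e^{r_1g_i+r_2z_{ij}}$.

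**Lemma 3.** *If $r_1/r$ and $r_2/r$ lie in $[1-\epsilon_1,1+\epsilon_1]$, then*

$$
\ln Z(r_1,r_2)=\ln(mL)+H_A(r_1)+\Gamma(r_2)+o_{\mathbb P}(ra).
$$

*Proof.* Put $a_1=\min(r_1,A)$.

*Upper bound.* We use a fractional moment. Let $\gamma=a_1/r_1\le1$ and $s=r_2(1+4A/\sqrt d)$. By (4) and the choice of $\epsilon_1$, we have $\gamma s\le(1-c')B$ for a constant $c'>0$. On $\mathcal O$,

$$
\sum_je^{r_2z_{ij}}\le e^{r_2\bar\rho|g_i|}S_i,\qquad S_i=\sum_je^{s\bar h_{ij}}+\sum_je^{sh_{ij}}\mathbf 1[h_{ij}>\tilde B].
$$

The map $x\mapsto x^\gamma$ is concave and subadditive, so

$$
\mathbb E[S_i^\gamma\mid\Omega]\le(Le^{\Gamma(s)})^\gamma+e^{\gamma s\tilde B}\,\mathbb E\big[e^{\gamma s(h-\tilde B)}\mid h>\tilde B\big]=O\big((Le^{\Gamma(s)})^\gamma\big).
$$

The last step uses the bound on the excess and $Le^{\Gamma(s)}\ge e^{s\tilde B}$. Since $\gamma r_2\bar\rho=o(a)$, summing over $i$ gives

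$$
\mathbb E[Z^\gamma\mathbf 1_{\mathcal O}]\le(Le^{\Gamma(s)})^\gamma\,m\,e^{a_1^2/2+o(a^2)} .
$$

In both cases $a_1=r_1$ and $a_1=A$, we have $(\ln m+a_1^2/2)/\gamma=\ln m+H_A(r_1)$. Markov's inequality, $1/\gamma=O(r/a)$ and (9) give the upper bound.

*Lower bound.* Fix $\delta\in(0,1)$, and call feature $i$ *high* if $g_i\ge(1-\delta)a_1$. The expected number of high features exceeds $me^{-a_1^2/2}\ge1$ by a factor tending to infinity.

These events are pairwise nonpositively correlated. Indeed, given the lengths, two features in one block involve two coordinates of a uniform unit vector. Their signs are independent, and the modulus of one is stochastically decreasing in the modulus of the other. By Chebyshev's inequality, w.h.p. at least $2me^{-a_1^2/2}$ features are high.

Fix $\Omega\in\mathcal O$ and a high feature $i$. Now let $s=r_2(1-4A/\sqrt d)(1-b^{-2})$. For keys with $|\rho_j|\le1/b$ and $h_{ij}>0$,

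$$
r_1g_i+r_2z_{ij}\ge(1-\delta)r_1a_1-o(ra)+sh_{ij}.
$$

Let $Y_j=e^{s\min(h_{ij},\tilde B-1)}\mathbf 1[h_{ij}>0]$. These variables are independent and satisfy

$$
\mathbb EY_j\ge\tfrac12e^{\Gamma(s)-s},\qquad Y_j\le\frac{\mathbb EY_j}{\mathbb P[h>\tilde B-1]}=o(L)\,\mathbb EY_j .
$$

By Chebyshev's inequality, their sum over the at least $L/2$ keys with $|\rho_j|\le1/b$ is at least $Le^{\Gamma(s)-s}/8$, with conditional probability $1-o(1)$. By Markov's inequality, w.h.p. this holds for at least half of the high features. Using (9) and $s=o(ra)$, we obtain w.h.p.

$$
\ln Z\ge\ln(mL)+H_A(r_1)+\Gamma(r_2)-\delta r_1a_1-o(ra).
$$

Since $\delta$ is arbitrary, the lemma follows. ∎

To prove Lemma 1, fix $\delta>0$ and $0<\epsilon<\min(\delta,\epsilon_1)$. Given the features and the keys, the probability that $g_I\ge(1+\delta)a$ is at most

$$
e^{-\epsilon r(1+\delta)a}\,\frac{Z((1+\epsilon)r,r)}{Z(r,r)}\le\exp\big(-\epsilon(\delta-\epsilon)ra+o_{\mathbb P}(ra)\big),
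$$

because $H_A'\le(1+\epsilon)a$ on $[r,(1+\epsilon)r]$. The lower tail follows in the same way from $Z((1-\epsilon)r,r)$. For $z_{IJ}$, vary the second argument and use (8), with $b$ in place of $a$. ∎

### A.3 Proof of Theorem 1

We generate $(I,J)$ by an exponential race (see Maddison, 2016). Take independent standard exponential variables $E_{ij}$. Let $T=\min_{i,j}E_{ij}/w_{ij}$, and let $(I,J)$ attain the minimum. Since $\overline P$ is the law of $J$ given the keys, we will first find the law of $J$, and then show that $J$ is nearly independent of the keys.

Given $\Omega$ and a time $t$, define

$$
w_i(y)=e^{r(g_i+y)},\qquad \alpha_i(y)=1-e^{-tw_i(y)},\qquad \kappa_j(\zeta_j)=1-\prod_i\big(1-\alpha_i(z_{ij})\big).
$$

Then $S(t):=\mathbb P[T>t\mid\Omega]=\prod_j(1-\langle\kappa_j\rangle)$. Call $(\Omega,t)$ *good* if $\Omega\in\mathcal O$ and $S(t)\ge e^{-B}$. Since $S(T)$ is uniform on $(0,1)$, the pair $(\Omega,T)$ is good w.h.p.

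For a good pair, $\sum_j\langle\kappa_j\rangle\le B$. Hence some $j$ satisfies $\mathbb E[\alpha_i(z_{ij})\mid\Omega]\le B/L$ for every $i$. Lemma 2 then shows that, for any near-Gaussian $Y_1,\dots,Y_m$,

$$
\sum_i\mathbb E\alpha_i(Y_i)\le mL^{-1+o(1)}\le L^{-c/2}. \tag{10}
$$

In particular, $\langle\kappa_j\rangle\le L^{-c/2}$ for every $j$.

#### A.3.1 The law of the selected index

By Lemma 1, there is a sequence $\delta_d\to0$ for which the following event holds w.h.p.:

$$
\mathcal G=\big\{(\Omega,T)\text{ is good},\ |g_I-a|\le\delta_da,\ |z_{IJ}-b|\le\delta_db\big\}.
$$

Let $f_{ij}$ be the density of $z_{ij}$ given $\Omega$. Given $\Omega$, the density of $(I,J,T,z_{IJ})$ at $(i,j,t,y)$ is

$$
f_{ij}(y)\;w_i(y)e^{-tw_i(y)}\,S(t)\cdot\frac{\mathbb E\big[\prod_{i'\ne i}(1-\alpha_{i'}(z_{i'j}))\ \big|\ \Omega,\ z_{ij}=y\big]}{1-\langle\kappa_j\rangle}. \tag{11}
$$

On $\mathcal G$, the condition $z_{ij}=y$ fixes $h_{ij}=(y-g_i\rho_j)/(\sigma_jR_i)=(1+o(1))b$. By (7), each $z_{i'j}$ with $i'\ne i$ is then still near-Gaussian. By (10), the numerator and the denominator of the fraction in (11) both lie in $[1-L^{-c/2},1]$. So, given $(\Omega,I,T,z_{IJ})$, the probability of $J=j$ is proportional to $(1+o(1))f_{ij}(y)$.

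Up to an additive term independent of $j$,

$$
\ln f_{ij}(y)=-\ln\sigma_j+V\Big(\frac y{R_i}\Big)-V\Big(\frac{y-g_i\rho_j}{\sigma_jR_i}\Big).
$$

Both arguments of $V$ equal $(1+o(1))b$. The first minus the second is $(1+o(1))a\rho_j+O(b\rho_j^2)$. By the mean value theorem, the right side equals

$$
(1+o(1))\theta_j+O(\theta_j^2/a^2).
$$

Thus on $\mathcal G$ the conditional law of $J$ is $\mathrm{softmax}(\theta+e)$, where the random errors satisfy $|e_j|\le\Delta_j$ for deterministic $\Delta_j=o(1)(1+|\theta_j|)+C\theta_j^2/a^2$.

Averaging shows that $\mathbb P[J=j\mid\mathcal G]$ lies within a factor $e^{\pm\Delta_j}$ of

$$
e^{\theta_j}\,\mathbb E\Big[\Big(\sum_ke^{\theta_k+e_k}\Big)^{-1}\ \Big|\ \mathcal G\Big].
$$

So the law of $J$ given $\mathcal G$ is $\mathrm{softmax}(\tilde\theta)$ with $|\tilde\theta_j-\theta_j|\le\Delta_j$. The unconditional law differs from it by $o(1)$ in $\ell_1$.

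#### A.3.2 The selected index is nearly independent of the keys

Condition on the event $\mathcal G'$ that $(\Omega,T)$ is good and $\max_i|h_{iJ}|\le4B$. It holds w.h.p., by a union bound over all pairs $(i,j)$. It is also invariant under simultaneous rotations of the features and keys that fix $\xi$. Hence, given $\mathcal G'$ and $J=j$, the vector $\zeta_j$ is uniform.

Condition on $\zeta_j$ too. If $(\Omega,T)$ is also given, the remaining $\zeta_k$ are independent, with densities $(1-\kappa_k)/(1-\langle\kappa_k\rangle)$. Their joint law is therefore a mixture of product measures.

We bound the $\chi^2$-divergence of this mixture from the uniform product measure by the second-moment method (Ingster & Suslina, 2003). Let $\kappa$ and $\kappa'$ come from two independent copies of $(\Omega,T)$ under the conditional law, and let $\bar\kappa_k=\mathbb E\kappa_k$. Then

$$
1+\chi^2=\mathbb E\prod_{k\ne j}\Big(1+\frac{\langle\kappa_k\kappa_k'\rangle-\langle\kappa_k\rangle\langle\kappa_k'\rangle}{(1-\langle\kappa_k\rangle)(1-\langle\kappa_k'\rangle)}\Big)\le\mathbb E\exp\Big(2\sum_{k\neq j}\langle\kappa_k\kappa_k'\rangle\Big).
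$$

The last sum is at most $B$, so $\chi^2\le2e^{2B}\sum_{k\ne j}\langle\bar\kappa_k^2\rangle$.

The conditional law of $(\Omega,T)$ is invariant under rotations that fix $\xi$ and $\zeta_j$. So $\bar\kappa_k(\zeta)$ equals its own average over all unit vectors having the same inner product with $\zeta_j$. By (7) and (10), $\bar\kappa_k(\zeta)\le L^{-c/2}$ whenever $\sqrt n|\zeta^\top\zeta_j|\le4B$. Consequently,

$$
\chi^2\le2e^{2B}\big(BL^{-c/2}+2L^{-15}\big)\to0,
$$

uniformly in $j$ and $\zeta_j$.

Together with Section A.3.1, this shows that the law of $(J,\zeta_1,\dots,\zeta_L)$ is within $o(1)$ in $L^1$ of $\mathrm{softmax}(\tilde\theta)\otimes\mathrm{Unif}^{\otimes L}$. That distance is exactly $\mathbb E_\zeta\|\overline P-\mathrm{softmax}(\tilde\theta)\|_1$.

Finally, assume (6). Since $a\to\infty$, we have $\Delta_j\le\epsilon_d(1+\theta_j^2)$ with $\epsilon_d\to0$. For any errors $|e_j|\le\Delta_j$,

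$$
\frac1L\sum_j|e^{\theta_j+e_j}-e^{\theta_j}|\le\frac{\epsilon_d}L\sum_j(1+\theta_j^2)e^{\theta_j+\epsilon_d(1+\theta_j^2)}=O(\epsilon_d).
$$

By Jensen's inequality and (6), $L^{-1}\sum_je^{\theta_j}$ is bounded below. Hence

$$
\|\mathrm{softmax}(\theta+e)-\mathrm{softmax}(\theta)\|_1=O(\epsilon_d), \tag{12}
$$

which proves the second statement. ∎

### A.4 Proof of Theorem 2

**Part (a).** We first show that no key receives a constant share of the attention. Let $Z=Z(r,r)$. Here $b=r\le(1-c)B$, so Lemmas 1 and 3 and (8) give

$$
\ln(w_{IJ}/Z)\le-(B^2-b^2)/2+o_{\mathbb P}(B^2)\to-\infty.
$$

Since $TZ$ is standard exponential, $Tw_{IJ}\to0$ in probability.

On $\mathcal G$, condition on $(\Omega,I,J,T,z_{IJ})$. Then $\zeta_J$ lies on the sphere $\{\zeta:\sqrt n\,u_I^\top\zeta=h_{IJ}\}$, with density proportional to $\prod_{i\ne I}(1-\alpha_i(z_{iJ}))$. This product is at most one and has uniform average at least $1-L^{-c/2}$. Therefore $\zeta_J$ is within $o(1)$ of uniform on that sphere in total variation, and $T\sum_{i\ne I}w_{iJ}\to0$ in probability. It follows that $\widehat P_J=T\sum_iw_{iJ}/(TZ)\to0$ in probability, and so

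$$
\mathbb E\sum_j\widehat P_j^2=\mathbb E\widehat P_J\to0 .
$$

Let $\hat o=\sum_j\widehat P_jv_j(\zeta_j)$. Deleting key $j$ changes $\hat o$ by at most $2\widehat P_j$. The Efron–Stein inequality, applied given $\Omega$, yields

$$
\mathbb E\|\hat o-\mathbb E[\hat o\mid\Omega]\|^2\le4\,\mathbb E\sum_j\widehat P_j^2\to0 .
$$

It remains to compute $\mathbb E[\hat o\mid\Omega]=\mathbb E[v_J(\zeta_J)\mid\Omega]$. Let $M_tv(u)$ be the average of $v$ over $\{\zeta:u^\top\zeta=t\}$. By the near-uniformity just proved, we may replace $v_J(\zeta_J)$ by $\mathbf 1_{\mathcal G}M_tv_J(u_I)$, where $t=h_{IJ}/\sqrt n=o(1)$. The error in the conditional expectation is $o(1)$ in $L^1$.

By Laplace's formula, $M_t$ acts on spherical harmonics of degree $l$ as multiplication by $\mathbb E(t+\mathrm i\sqrt{1-t^2}\,W)^l$. Here $W$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. For $l\ge1$, the modulus of this number is at most $(t^2+1/(n-1))^{1/2}=o(1)$.

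By rotation invariance, $u_I$ is uniform given $J$, $h_{IJ}$ and $\mathcal G$. So we may further replace $M_tv_J(u_I)$ by $\langle v_J\rangle$. With $p=\mathrm{softmax}(\theta)$, Section A.3.1 and (12) now give

$$
\mathbb E\Big\|\mathbb E[\hat o\mid\Omega]-\sum_jp_j\langle v_j\rangle\Big\|\to0 .
$$

Finally, $\mathbb E\|\sum_jp_j(v_j(\zeta_j)-\langle v_j\rangle)\|^2\le\max_jp_j$, which tends to zero by (6).

**Part (b).** The hypothesis gives $a^2+b^2\ge\min(2,(1-c)^{-1})A^2$. For a small constant $\delta>0$, let $\mathcal N$ be the set of keys $j$ for which some $i$ satisfies

$$
(1-\delta)a\le g_i\le2a\qquad\text{and}\qquad z_{ij}\ge(1-\delta)b.
$$

Lemma 1 gives $\mathbb E\widehat P(\mathcal N)\to1$. On $\mathcal O$, these inequalities force $h_{ij}\ge(1-2\delta)b$. So, uniformly in $j$,

$$
\mathbb P[j\in\mathcal N,\ \mathcal O]\le m\exp\big(-(1-2\delta)^2(a^2+b^2)/2\big)\to0 .
$$

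Thus $\mathbb E\,p(\mathcal N)\to0$. The claim follows from $\|\widehat P-p\|_1\ge2(\widehat P(\mathcal N)-p(\mathcal N))$. ∎

### A.5 Proof of Theorem 3

The hypothesis says that $\beta\le AB$. If $\beta\le A^2$, then $r=\sqrt\beta\le A$. Otherwise $r=\beta/A\in(A,B]$. In both cases $ab=\beta$ and $r\to\infty$.

Given $\xi$ and the cosines, the keys follow (2). The variables $\sqrt d\rho_j$ are independent copies of $h^{(d)}$. So w.h.p. $\bar\rho\le4B/\sqrt d$, and at least half of the keys have $|\rho_j|\le1/b$. For $K\ge4\tau^2$, Markov's inequality shows that (6) fails with probability at most $\sqrt2/K$.

Theorem 1 holds along every admissible sequence of cosines, and hence uniformly over them. Apply it conditionally and let $K\to\infty$.

Under the stronger hypothesis, $r\le\max(A,B/\sqrt{1+c})$. So Theorem 2(a) applies in the same way, with a smaller constant $c$. ∎

### A.6 Proof of Theorem 4

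Suppose that $AB/\sqrt d\to\tau_0<\tau$ along a subsequence. Let $X_j=\sqrt d\,\xi^\top\eta_j$. If an index is sampled from $p^\tau$, the law of large numbers shows that its $X$-value converges in law to $\mathcal N(\tau,1)$. By hypothesis, the same holds for $X_J$ when $J$ is sampled from $\widehat P$. We will approximate the law of $X_J$ by a mixture whose mean is too small.

#### A.6.1 Different features favor different keys

Let $t_{ij}=E_{ij}/\psi_i(\eta_j)$, so that $(I,J)$ minimizes $t_{ij}/\phi_i(\xi)$. Let $F_i$ be the distribution function of $t_{i1}$ given the features, and put $U_i=F_i(t_{i1})$. Define

$$
\alpha_{i,q}(\eta)=\mathbb P[U_i<q\mid\text{features},\ \eta_1=\eta].
$$

This function is determined by $\psi_i$, takes values in $[0,1]$, and has average $q$.

Fix $\epsilon\in(0,1/4)$ and put $q_*=1/(\epsilon L)$. Let $\mathcal Q$ consist of the numbers $q_*(1+\epsilon)^{-k}$, $k\ge0$, that are at least $\epsilon/(mL)$. Put $N=m|\mathcal Q|=O_\epsilon(m\ln m)$.

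**Lemma 4.** *W.h.p., for all $i$ and all $q\in\mathcal Q$,*

$$
\sum_{i'\ne i}\langle\alpha_{i,q}\,\alpha_{i',q_*}\rangle\le\epsilon q. \tag{13}
$$

*Proof.* For large $d$, every $q\in\mathcal Q$ is at least $L^{-3}$. For ridge features, condition on $u_i^\top\eta$. By (7) and Lemma 2, each term is at most $qL^{-1+o(1)}+O(L^{-16})$, which suffices.

For independent isotropic features, let $Y_{i'}=\langle\alpha_{i,q}\alpha_{i',q_*}\rangle/q$. Given $\psi_i$, these variables are independent with mean $q_*$. To bound their variances, take probability densities $f,f'\le L^3$ on the sphere and a Haar rotation $O$. Schur orthogonality gives

$$
\mathbb E\langle f\cdot(f'\circ O)\rangle^2=\sum_{l\ge0}\frac{\|f_l\|_2^2\,\|f'_l\|_2^2}{D_l}.
$$

Here $f_l$ is the component of $f$ in the spherical harmonics of degree $l$. The dimension $D_l$ of that space is nondecreasing in $l$, and $D_l\ge((d-1)/l)^l$ for $l\ge1$.

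Beckner (1992) proved that $\|Y\|_p\le(p-1)^{l/2}\|Y\|_2$ for harmonics $Y$ of degree $l$ and $p\ge2$. By duality,

$$
\|f_l\|_2\le p^{l/2}\|f\|_{p/(p-1)}\le p^{l/2}L^{3/p}.
$$

Take $p=12/c$ and $l_0=\lfloor(d-1)/(2p^2)\rfloor$. Each term with $l\le l_0$ is at most $2^{-l}L^c$. The remaining terms sum to at most $L^6\,2^{-l_0}=o(1)$.

Hence $\mathbb E[Y_{i'}^2\mid\psi_i]\le3q_*^2L^c$. Since $mq_*\to0$, Chebyshev's inequality and a union bound show that (13) fails with probability $O_\epsilon(Nm\,L^{c-2})=o(1)$. ∎

#### A.6.2 Reduction to a mixture

Let $\mu_{i,q}$ be the probability measure with density $\alpha_{i,q}/q\le1/q$. Define

$$
e_{i,q}=\int\eta\,d\mu_{i,q},\qquad \Sigma_{i,q}=d\int\eta\eta^\top d\mu_{i,q}.
$$

Jensen's inequality and the moment bounds of Section A.1 give

$$
d\|e_{i,q}\|^2\le2\ln(1/q),\qquad \|\Sigma_{i,q}\|_{\mathrm{op}}\le4\ln(\sqrt2/q)\le5B^2,\qquad \operatorname{tr}\Sigma_{i,q}=d. \tag{14}
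$$

For a standard Gaussian vector $\mathbf g$ and $\Sigma\succeq0$, Lemma 1 of Laurent & Massart (2000) implies

$$
\mathbb P\big[\mathbf g^\top\Sigma\mathbf g>2\operatorname{tr}\Sigma+3x\|\Sigma\|_{\mathrm{op}}\big]\le e^{-x}.
$$

Write $\xi=\mathbf g/\|\mathbf g\|$ and take $x=A^2$. Since $Ne^{-A^2}\to0$ and w.h.p. $\|\mathbf g\|^2\ge d/2$, w.h.p.

$$
\xi^\top\Sigma_{i,q}\,\xi\le4+30\tau^2\qquad\text{for all } i \text{ and } q\in\mathcal Q. \tag{15}
$$

Let $\mathcal F$ be generated by the features, the query, and all keys and clocks with $j\ge2$. There are $\mathcal F$-measurable thresholds $q_i$ such that

$$
\{J=1\}=\bigcup_i\{U_i<q_i\}.
$$

Put $\pi=\mathbb P[J=1\mid\mathcal F]$, so that $\pi\ge\max_iq_i$. Given the features and the query, the finishing times of the keys are independent with a common continuous law. So $\pi$ is distributed as the minimum of $L-1$ independent uniform variables, and $\mathbb E[L\pi]=1$, $\mathbb E[(L\pi)^2]\le2$.

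Let $\mathcal H\in\mathcal F$ be the event that $\pi\le q_*$ and that (13) and (15) hold. Then $\mathbb E[L\pi\mathbf 1_{\mathcal H^c}]\le2\epsilon+o(1)$.

On $\mathcal H$, round each $q_i$ down to $q_i'\in\mathcal Q\cup\{0\}$, and let $M=\sum_i\mathbf 1[U_i<q_i']$. If $M\ge1$, then $J=1$. By (13),

$$
\mathbb E\big[M\mathbf 1[M\ge2]\mid\mathcal F\big]\le\epsilon\sum_iq_i'.
$$

This gives $\sum_iq_i'\le\pi+\epsilon\sum_iq_i'$, and so $\sum_iq'_i\le2\pi$. Rounding loses probability at most $\sum_i(q_i-q_i')\le2\epsilon\pi+2\epsilon/L$. Therefore, on $\mathcal H$,

$$
\mathbb E\big[\,|M-\mathbf 1[J=1]|\ \big|\ \mathcal F\big]\le4\epsilon\pi+2\epsilon/L .
$$

By exchangeability, the law of $X_J$ is $L\,\mathbb P[J=1,X_1\in\cdot]$. It is thus within $O(\epsilon)+o(1)$ in total variation of the measure

$$
\nu=\mathbb E\Big[\mathbf 1_{\mathcal H}\sum_{i:\,q_i'>0}Lq_i'\ \mu_{i,q_i'}\big(\sqrt d\,\xi^\top\eta\in\cdot\,\big)\Big].
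$$

#### A.6.3 The mean of the mixture

Let $G_{i,q}=\sqrt d\,\xi^\top e_{i,q}/\|e_{i,q}\|$, with $G_{i,q}=0$ if $e_{i,q}=0$. Form $\nu'$ from $\nu$ by deleting the components for which

$$
Lq<\epsilon^2N^{-1}\exp\big((1-\epsilon)G_{i,q}^2/2\big).
$$

The query is independent of the features, so the exponential has mean at most $\epsilon^{-1/2}$. Summing over the $N$ pairs $(i,q)$ shows that the deleted mass is at most $\epsilon^{3/2}$.

Put $A_1^2=2\ln(N/\epsilon^3)=(1+o(1))A^2$, which is at most $B^2$ for large $d$. For a retained component, let $s=2\ln(q_*/q)\ge0$. The retention rule and (14) give

$$
(1-\epsilon)G_{i,q}^2\le A_1^2-s,\qquad d\|e_{i,q}\|^2\le B^2+s.
$$

Since $(A_1^2-s)(B^2+s)\le A_1^2B^2$, the mean of the component satisfies

$$
G_{i,q}\|e_{i,q}\|\le\frac{A_1B}{\sqrt{(1-\epsilon)d}}=\frac{\tau_0}{\sqrt{1-\epsilon}}+o(1).
$$

By (15), its second moment is at most $4+30\tau^2$.

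Now integrate the identity function clipped to $[-\epsilon^{-1/2},\epsilon^{-1/2}]$. Under $\nu'$, clipping changes the integral by $O(\sqrt\epsilon)$, by the second-moment bound. Passing from $\nu'$ to the law of $X_J$ changes it by $O(\sqrt\epsilon)+o(1)$. Since $X_J$ converges in law to $\mathcal N(\tau,1)$, we conclude that

$$
\tau\le\tau_0+O(\sqrt\epsilon),
$$

with a constant depending only on $\tau$. For small $\epsilon$, this contradicts $\tau_0<\tau$. ∎
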